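# Reconstructing Network Outbreaks Near-Optimally from One Round of Random Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

When a disease spreads over a contact network and tests are scarce, one must choose which samples to pool and then infer who was infected. Earlier work on cascade reconstruction takes the pools as given and approximates the most likely cascade, which is hard to compute and need not resemble the outbreak. We study design and inference together, under the Independent Cascade (IC) model on an arbitrary undirected network with $n$ nodes. Our benchmark is the best strategy that makes $m$ adaptive tests and has unlimited computation. We show that one round of $m\cdot\mathrm{polylog}(n)$ random pools, drawn without looking at the network and decoded in polynomial time, matches its expected F1-score up to any fixed $\epsilon>0$. The same holds for the squared error of estimated infection probabilities. The guarantee covers every budget, including budgets far below the number of infections. It rests on a structural theorem: whatever $m$ bits can predict about a percolation cluster lies, up to a small error, in the leading eigenspaces of its pairwise infection probabilities. We derive this from a concentration inequality for percolation whose constants do not depend on the graph.

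## 1 Introduction

Group surveillance tests samples from many people at once, and each test reveals only whether its pool contains an infection. Mishra, Adiga and Vullikanti [1] asked how to reconstruct a network outbreak from such results. They formulated the maximum likelihood problem PoolCascadeMLE and gave an $O(k^\epsilon)$-approximation for $k$ positive pools. They also showed that even the exact optimum can miss the true cascade, and they left the design of pools open.

The goal behind that formulation is to identify the infected people as accurately as the testing budget allows. This appears to require a search over all testing strategies, with Bayesian inference on a cascade for each one. We show that both can be avoided at a polylogarithmic cost in tests.

We make the following contributions.

1. We formulate PoolCascadeDesign, in which a scheme competes with the best strategy that obtains $m$ bits of any kind about the outbreak (Section 3). One round of testing must lose a factor $\Omega(\log n/\log\log n)$ on some networks, and disjoint pools can lose $\Omega(n/\log n)$ (Section 4).

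2. We give a polynomial-time scheme, SpectralCascade, that is near-optimal on every undirected network (Theorem 4). With $O(\epsilon^{-11}(m+\log n)\log^4 n)$ non-adaptive pools, its normalized squared error is within $\epsilon$ of the optimum. With $m(\log n/\epsilon)^{O(1/\epsilon^2)}$ pools, so is its F1-score. Degrees and transmission probabilities are unrestricted, and the tests may be noisy.

3. We prove a converse that applies to all strategies: beyond its leading principal components, an outbreak cannot be predicted from few bits (Theorem 3 and Lemma 4). This gives a computable limit on what any design can achieve.

4. We prove that the number of isolated terminals in bond percolation is concentrated, however large the rest of the graph is (Theorem 2).

## 2 Related work

The algorithm of [1] reduces to node-weighted Group Steiner Tree. Belgi and Nutov [2] show that this Steiner problem has no polynomial-time polylogarithmic approximation under the Satisfiability Hypothesis. We bypass likelihood maximization and bound the reconstruction error directly. Mishra et al. [3] choose individuals to test so as to learn the prevalence, rather than the infected set.

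Group testing with correlated infections has mostly aimed at exact or nearly exact recovery. Nikpey et al. [4] treat percolation-based correlations on particular graph families. For a prior given as an explicit list of sets, Nikpey, Sarkar and Saeedi Bidokhti [5] use $O(H+\mu)$ adaptive tests, where $H$ is the entropy and the number of infections is concentrated near $\mu$. Lau, Scarlett and Sun [6] give information-theoretic limits for structured priors. Li, Chai and Zhang [7] recover $K$ clustered infections from $O(K\log(n/K))$ tests under additional conditions.

The closest result in spirit concerns linear measurements. Jalal et al. [8] show that Gaussian measurements with posterior sampling are nearly optimal for any prior, but their decoder needs a posterior sampler. We know of no earlier polynomial-time pooling scheme that competes with the optimal strategy on every network and at every budget.

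Gladkov and Zimin [9] and Gladkov [10] showed that bond percolation cannot imitate a random hyperedge on three terminals. Theorem 2 expresses the same obstruction for many terminals, with exponential bounds. Exploring clusters edge by edge and measuring their size with random marks are classical methods [11]. We also use standard elimination decoding [12] and the pigeonhole argument over spectral scales from regularity lemmas [13].

## 3 Preliminaries

**Disease model.** Let $G=(V,E)$ be undirected, with $|V|=n$ and transmission probabilities $p_e\in[0,1]$. Either one seed is drawn from an arbitrary distribution, or each node $v$ is seeded independently with probability $p_v^0$. In the second case, add an auxiliary seed joined to each $v$ with probability $p^0_v$.

Let $\omega$ be the *percolation* in which each edge is open independently with its probability. A *cluster* is a connected component of open edges. By the live-edge representation of the IC model [14], the final infected set $S$ is the seed's cluster intersected with $V$. Write $X=\mathbf 1_S$.

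**Pool testing.** A pool is a subset of $V$, and it is positive if it meets $S$. An *$m$-test strategy* is any random variable $Y$ with at most $2^m$ values, jointly distributed with the outbreak, where $m\ge1$. This includes $m$ adaptively chosen pools, noisy or not, and arbitrary yes/no questions about the cascade. For a randomized strategy, fix its best coins.

**Example.** Take $b$ large stars whose edges have probability $0.7$, join their centers by any network, and seed one center. Testing the centers and reporting the positive stars gives an F1-score (defined below) of about $0.82$. Exact recovery needs a number of tests linear in the outbreak size. Our scheme attains about $0.82$ with $b\cdot\mathrm{polylog}(n)$ pools drawn without knowing the centers.

**Notation.** Logarithms and entropies are natural unless marked. We write $x(A)=\sum_{v\in A}x_v$ and $x^+=\max(x,0)$, and $\preceq$ is the positive semidefinite order. A function of $\omega$ is *decreasing* if opening an edge never increases it. Harris's inequality [15] states that $\mathbf E\prod_i f_i\ge\prod_i\mathbf E f_i$ for nonnegative decreasing functions $f_i$.

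### 3.1 Problem formulation

We score a reported set $A$ by its F1-score, as in [1], and a vector $x\in[0,1]^V$ by its normalized squared error:
$$F_1(S,A)=\frac{2|S\cap A|}{|S|+|A|},\qquad \mathrm{Err}(S,x)=\frac{\|X-x\|^2}{\max(1,|S|)}.$$
Here $F_1(\emptyset,\emptyset)=1$. Define
$$\mathrm{OPT}^F_m=\sup\mathbf E\,F_1(S,A(Y)),\qquad \mathrm{OPT}^{\mathrm{Err}}_m=\inf\mathbf E\,\mathrm{Err}(S,x(Y)),$$
over all $m$-test strategies and all decoders.

**The PoolCascadeDesign problem.** Given $m$ and $\epsilon$, find few non-adaptive pools and a polynomial-time decoder whose expected score is within $\epsilon$ of the optimum. The decoder may draw independent simulated copies of $S$.

## 4 Hardness results

Some loss in the number of tests is unavoidable, even with unlimited computation.

**Theorem 1.** *There are instances with $\mathrm{OPT}^F_m=1$ on which expected F1-score $1/2$ requires:*

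*(a) $\Omega(\log n)$ non-adaptive pools, although $m=O(\log\log n)$;*

*(b) $\Omega(n)$ disjoint non-adaptive pools, although $m=\lceil\log_2 n\rceil$.*

Both parts are elementary counting arguments, given in the supplement.

## 5 Our Approach

We use the pools to identify a small random sample of the infected nodes, and project it onto principal components computed from simulations. The difficulty is to show that no $m$-test strategy learns much that this projection misses. Throughout, $n$ is sufficiently large and $1/n\le\epsilon\le1/20$. For smaller $\epsilon$, our bounds allow testing everyone.

### 5.1 Isolated terminals

Fix a set $T$ of *terminals* in any finite graph. Let $I_t$ indicate that the cluster of $t\in T$ contains no other terminal.

**Theorem 2.** *Let $a\in[0,1]^T$ have $s$ nonzero entries, and let $N=\sum_t a_tI_t$. For $0<\lambda\le1/20$,*
$$\log\mathbf E e^{\lambda(N-\mathbf EN)}\le 9\lambda^2s,\qquad \log\mathbf E e^{-\lambda(N-\mathbf EN)}\le70\lambda^2\log(1/\lambda)\,s .$$

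Fix $t\in T$. Revealing an edge replaces its probability by $0$ or $1$, so the conditional law is again a percolation. Call an edge $e$ *available* if $0<p_e<1$ and one of its ends is $t$ or is joined to $t$ by edges of probability $1$. If no edge is available, $I_t$ is almost surely constant.

Let $Q=\mathbf EN$ and $Z=\mathbf EI_t$ under the current law. Subscripts $0$ and $1$ denote their values after an edge is revealed closed or open. The next lemma says that an edge can move $Q$ only if it moves $Z$ by a comparable relative amount.

**Lemma 1.** *For each available edge there is $\alpha\in[0,1]$, independent of the weights $a$, with $0\le Q_0-Q_1\le2\alpha$ and $Z_1\le(1-\alpha)Z_0$.*

*Proof.* Let $e=uv$, where $u$ is almost surely connected to $t$, and take $e$ closed. Let $\alpha$ be the probability that the cluster of $v$ contains a terminal but does not contain $t$. Outside this event, opening $e$ changes no isolation indicator. On it, opening $e$ merges two clusters, so at most two indicators drop.

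Now condition on the cluster of $v$ being a particular such set $C$. The edges not touching $C$ keep their law, and $t$ is isolated exactly when it reaches no other terminal in $G-C$. This has probability at least $Z_0$. Opening $e$ then ends the isolation of $t$. Hence $Z_0-Z_1\ge\alpha Z_0$. ∎

*Proof of Theorem 2.* We induct on $s$, for all edge probabilities at once. The case $s=0$ is trivial. Choose $t$ with $a_t>0$, and put $N'=N-a_tI_t$ and $Q'=\mathbf EN'$.

Suppose an available edge is revealed in state $i\in\{0,1\}$. Put $\sigma^2=p_e(1-p_e)\alpha^2$, and let $\xi$ be the change in $Q$ or in $Q'$. By Lemma 1, $\xi$ has mean zero, $|\xi|\le2$ and $\mathbf E\xi^2\le4\sigma^2$. Therefore
$$\mathbf Ee^{c\xi}\le1+4c^2\sigma^2\qquad(|c|\le1/2).\tag{1}$$

*Upper tail.* We claim that $e^{\lambda Q'}Z^{1-8\lambda}$ is a supermartingale while available edges are revealed. Assume $Z>0$, since otherwise it stays zero. Let $\xi$ be the change in $Q'$, and set $f=e^{\xi/16}$ and $W=\sqrt{Z_i/Z}$. Then $\mathbf EW^2=1$ and $W_0\ge1$. Lemma 1 gives
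$$W_0-W_1\ge\alpha/2,\qquad f_0-f_1\le e^{1/8}\alpha/8\le\alpha/4 .$$
So $\mathbf E(W-f)^2\ge\mathrm{Var}(W-f)\ge\sigma^2/16$. By (1), $\mathbf Ef^2\le1+\sigma^2/16$, and hence
$$2\mathbf E[fW]=\mathbf Ef^2+1-\mathbf E(W-f)^2\le2 .$$
Hölder's inequality now gives $\mathbf E[(fW)^{16\lambda}(W^2)^{1-16\lambda}]\le1$, which is the claim.

Reveal available edges until none remain, so that $I_t=Z\in\{0,1\}$. Apply the induction hypothesis to $N'$ under the resulting law, and then the claim. In terms of the initial $Q'$ and $Z$, this gives
$$\mathbf E[I_te^{\lambda N'}]\le e^{9\lambda^2(s-1)+\lambda Q'}Z^{1-8\lambda}.$$
Since $e^{\lambda N}=e^{\lambda N'}\big(1+(e^{\lambda a_t}-1)I_t\big)$, we obtain
$$\mathbf Ee^{\lambda N}\le e^{9\lambda^2(s-1)+\lambda Q'}\big(1+(e^{\lambda a_t}-1)Z^{1-8\lambda}\big).$$
We have $Z^{1-8\lambda}\le\min(1,Z+8\lambda)$ and $e^{\lambda a_t}-1\le\lambda a_t+\lambda^2$. The last factor is thus at most $e^{\lambda a_tZ+9\lambda^2}$, as required.

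*Lower tail.* Put $\beta=64\lambda^2\le1/2$. Reveal available edges until none remain or $Z\le\lambda$. We claim that $e^{-\lambda Q}(1+Z/\lambda)^\beta$ is a supermartingale until then.

Let $\xi$ be the change in $Q$, and set $W=\sqrt{(Z_i+\lambda)/(Z+\lambda)}$. Since $Z_0\ge Z>\lambda$, we have $Z_1+\lambda\le(1-\alpha/2)(Z_0+\lambda)$. Thus $W_0-W_1\ge\alpha/4$, and $(\mathbf EW)^2=1-\mathrm{Var}\,W\le1-\sigma^2/16$. By Jensen's inequality, $\mathbf EW^{2\beta}\le e^{-4\lambda^2\sigma^2}$. Opening the edge raises $e^{-\lambda\xi}$ and lowers $W$, so they are negatively correlated. With (1), this gives $\mathbf E[e^{-\lambda\xi}W^{2\beta}]\le1$, which is the claim.

Let $c=70\lambda^2\log(1/\lambda)$. When we stop, either $I_t$ is constant, or $N\ge N'$ and $Q'\ge Q-\lambda$. In both cases, induction bounds the conditional mean of $e^{-\lambda N}$ by $e^{c(s-1)+\lambda^2-\lambda Q}$. Multiply this by $(1+Z/\lambda)^\beta\ge1$ and use the claim:
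$$\log\mathbf Ee^{-\lambda(N-\mathbf EN)}\le c(s-1)+\lambda^2+64\lambda^2\log(1+1/\lambda)\le cs.\qquad∎$$

We apply the theorem to the weight carried by small clusters. Fix $U\subseteq V$ and $\eta\in(0,1)$. A *block* is a nonempty intersection of a cluster with $U$, and $C(v)$ is the block of $v$. Define
$$D_a(\omega)=\sum_{v\in U}a_v(1-\eta)^{|C(v)|-1}.$$

**Lemma 2.** *Let $a\in[0,\bar a]^U$ have at most $s$ nonzero entries, and suppose $0<\gamma:=\lambda\bar a/\eta\le1/20$. Then*
$$\log\mathbf Ee^{\lambda(D_a-\mathbf ED_a)}\le18\lambda\bar a\gamma s,\qquad\log\mathbf Ee^{-\lambda(D_a-\mathbf ED_a)}\le140\lambda\bar a\gamma\log(1/\gamma)\,s .$$

*Proof.* Make each node of $U$ a terminal independently with probability $\eta$, with weight $a_v/\bar a$. For fixed $\omega$, the average of $\gamma N$ over the terminals is $\lambda D_a$. By Jensen's inequality and Theorem 2, each exponential moment is at most $\mathbf Ee^{c\,\mathrm{Bin}(s,\eta)}$, where $c=9\gamma^2$ or $c=70\gamma^2\log(1/\gamma)$. Since $c\le1$, this is at most $e^{2c\eta s}$. ∎

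### 5.2 What few bits can predict

Let $\mathcal G$ be an event of positive probability and $Y$ a finite-valued random variable, both defined jointly with the outbreak. Write $\mathbf E_{\mathcal G}$ for expectation given $\mathcal G$. Let $h\ge1$ satisfy
$$h\ge H(Y\mid\mathcal G)+\log(1/\Pr[\mathcal G]).\tag{2}$$

**Theorem 3.** *Let $U\subseteq V$, $0<\pi\le2$ and $\tau\ge1$. Suppose $w=w(Y)\in\mathbb R^U$ satisfies*
$$\mathbf E_{\mathcal G}\,w_v^2\le\pi\quad\text{for all }v,\qquad\mathbf E_{\mathcal G}\,ww^\top\preceq\tau\pi\,\mathrm{Id}.$$
*Then*
$$\mathbf E_{\mathcal G}\,w(S\cap U)\le\epsilon\,\mathbf E_{\mathcal G}|S\cap U|+180\epsilon\pi|U|+14\epsilon^{-9}\tau h\log n .$$

The idea is as follows. If $w$ correlates with the outbreak, then a typical value of $w$ fits the clusters of $\omega$ with probability about $e^{-h}$. Fitting only improves when clusters split. By Harris's inequality, $J$ values therefore fit one configuration with probability at least about $e^{-Jh}$. The spectral hypothesis prevents large clusters from fitting all of them. So this configuration has unusually many small clusters, which Lemma 2 shows to be still less likely.

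*Proof.* Set
$$\eta=\frac{\epsilon^2}{\tau},\qquad j=3\epsilon^{-4}\log n,\qquad J=\lceil j/\pi\rceil,\qquad\lambda=\frac{\epsilon^3\eta}{2j}.$$
Note that $j\le J\pi\le2j$. Define $z=z(Y)$ by $z_v=\min(w_v,1/\epsilon)-\epsilon$. We repeatedly use $(x-c)^+\le x^2/(4c)$ for $c>0$. The symbol $\mathbf E_\omega$ denotes expectation over an unconditioned percolation, with $z$ held fixed.

*Step 1: a decreasing measure of fit.* For a block $C$, let $b_C=1-(1-\eta)^{|C|-1}$, so $b_C\le\min(1,\eta|C|)$. Define
$$B_z=\sum_Cb_C\,\big(z(C)\big)^+,\qquad\Phi_z=D_{z^+}+B_z .$$
With $z^-=(-z)^+$, we have
$$\Phi_z=z^+(U)-\sum_Cb_C\min\big(z^+(C),z^-(C)\big).$$
The minimum is nonnegative and superadditive over disjoint sets, and $b_C$ grows with $C$. Merging blocks therefore cannot increase $\Phi_z$. So $\Phi_z$ is decreasing, and $\Phi_z\le n/\epsilon$.

*Step 2: the price of conditioning.* Fix a value $y$, and put $z=z(y)$ and $h_y=-\log\Pr[Y=y,\mathcal G]$. For any function $f$ of $\omega$, Jensen's inequality gives
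$$\mathbf E[f\mid Y=y,\mathcal G]\le\log\mathbf E_\omega e^f+h_y.\tag{3}$$
Define
$$\Psi(y)=\lambda^{-1}\log\mathbf E_\omega\exp\big(\lambda(\Phi_z-\mathbf E_\omega D_{z^+})\big).$$
Apply (3) to $\lambda(\Phi_z-\mathbf E_\omega D_{z^+})$ and to $-\lambda(D_{z^+}-\mathbf E_\omega D_{z^+})$, and add the results. For the second function use Lemma 2 with $\bar a=1/\epsilon$. Here $\gamma=\epsilon^2/(2j)\le\epsilon^6$, so $\gamma\log(1/\gamma)\le\epsilon^4$. We get
$$\mathbf E[B_z\mid Y=y,\mathcal G]\le\Psi(y)+2h_y/\lambda+140\epsilon^3\,|\{v:w_v>\epsilon\}|.$$
The last set has expected size at most $\pi|U|/\epsilon^2$. Averaging over $y$ and using (2),
$$\mathbf E_{\mathcal G}B_z\le\mathbf E_{\mathcal G}\Psi(Y)+2h/\lambda+140\epsilon\pi|U|.\tag{4}$$

*Step 3: large blocks cannot fit many values.* Draw $y_1,\dots,y_J$ independently from the law of $Y$ given $\mathcal G$, and let $z^i=z(y_i)$. Put $d=\lceil\epsilon^{-2}\rceil$. For a tuple $u\in U^d$, let
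$$\phi_u(z)=\Big(\frac1d\sum_{l=1}^dz_{u_l}\Big)^+\in[0,1/\epsilon].$$
Call the draw *good* if, for every $u$,
$$\sum_i\phi_u(z^i)\le2J\,\mathbf E_{\mathcal G}\phi_u(z)+\epsilon J\pi.\tag{5}$$
Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality for $\exp(\epsilon\sum_i\phi_u(z^i))$ shows that one tuple violates (5) with probability at most $e^{-\epsilon^2J\pi}\le n^{-d-1}$. So the draw is good with probability at least $1-1/n$.

Fix a good draw, and let $a=\sum_i(z^i)^+$. Applying (5) to constant tuples gives
$$a_v\le J\pi/(2\epsilon)+\epsilon J\pi\le2j/\epsilon.\tag{6}$$
Next, let $C\subseteq U$ be any nonempty set, and let $u$ be uniform in $C^d$. The two hypotheses on $w$ give
$$\mathbf E_u\mathbf E_{\mathcal G}\phi_u(z)\le\frac1{4\epsilon}\,\mathbf E_u\mathbf E_{\mathcal G}\Big(\frac1d\sum_lw_{u_l}\Big)^2\le\frac1{4\epsilon}\Big(\frac\pi d+\frac{\tau\pi}{|C|}\Big).$$
By convexity, $(z(C))^+\le|C|\,\mathbf E_u\phi_u(z)$. Together with (5), this yields
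$$\sum_i\big(z^i(C)\big)^+\le\tfrac32\epsilon J\pi|C|+\frac{J\tau\pi}{2\epsilon}.$$
Multiply by $b_C\le\min(1,\eta|C|)$ and sum over blocks. For every configuration $\omega$,
$$\sum_iB_{z^i}(\omega)\le2\epsilon J\pi|U|.\tag{7}$$

*Step 4: combining the values.* For a good draw, Step 1 and Harris's inequality give
$$\sum_i\Psi(y_i)\le\lambda^{-1}\log\mathbf E_\omega\exp\Big(\lambda\sum_iB_{z^i}+\lambda(D_a-\mathbf E_\omega D_a)\Big).$$
By (6), Lemma 2 applies with $\bar a=2j/\epsilon$ and $\gamma=\epsilon^2$. With (7), the right side is at most
$$2\epsilon J\pi|U|+36\epsilon j|U|\le38\epsilon J\pi|U|.$$
For any draw, $\Psi(y_i)\le n/\epsilon$. Averaging over the draw gives $\mathbf E_{\mathcal G}\Psi(Y)\le38\epsilon\pi|U|+1/\epsilon$. Substituting in (4),
$$\mathbf E_{\mathcal G}B_z\le178\epsilon\pi|U|+12\epsilon^{-9}\tau h\log n+1/\epsilon.\tag{8}$$

Finally, $C=S\cap U$ is empty or a block. Since $|C|\,\eta(1-\eta)^{|C|-1}\le1$, we have $z(C)\le B_z+1/(\epsilon\eta)$. Also $w_v\le z_v+\epsilon+\epsilon w_v^2/4$. Hence
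$$w(S\cap U)\le B_z+\epsilon^{-3}\tau+\epsilon|S\cap U|+\tfrac\epsilon4\|w\|^2 .$$
Taking expectations and using (8) proves the theorem. ∎

### 5.3 The PoolCascadeDesign problem

**The pools.** A *panel* of density $\rho$ and cap $K$ is built as follows. Put each node in a set $M$ independently with probability $\rho$. Then form $\lceil6e(K+1)\log n\rceil$ pools, each containing each node of $M$ independently with probability $1/(K+1)$. The panel's *read-out* is the set of nodes of $M$ in no negative pool. The panel *overflows* if its read-out has more than $K$ nodes.

We test two independent families of panels. Each has one panel of density $2^{-i}$ for every $0\le i\le\lceil\log_2n\rceil$, so there are $O(K\log^2n)$ pools in total. The *size estimate* $k$ is the size of the read-out divided by $\rho$, for the densest panel of the first family that does not overflow.

**Lemma 3.** *Let $K\ge100\epsilon^{-2}\log n$. For every fixed $S$, the following hold with probability $1-O(n^{-4})$.*

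*(i) Every panel with $|S\cap M|\le K$ reads out exactly $S\cap M$, and every other panel overflows.*

*(ii) No panel with $\rho|S|\le K/2$ overflows.*

*(iii) $\big||S|-k\big|\le2\epsilon k$.*

This is standard, and the supplement gives the proof. By the lemma, we may analyze an ideal run in which every read-out is $S\cap M$. In that run, let $\mathcal G_k$ be the event that $|S|>K$, the estimate equals $k$, and $||S|-k|\le2\epsilon k$. This event implies $|S|\le2k$ and $K/2<k\le2n$.

Call $k$ *common* if $\Pr[\mathcal G_k]\ge n^{-4}$. The event $|S|\le K$ and the events $\mathcal G_k$ for common $k$ are disjoint, and they have total probability $1-O(n^{-3})$.

**The projection.** Fix a common $k$, and write $\mathcal G=\mathcal G_k$ and $\Sigma=\mathbf E_{\mathcal G}XX^\top$. Simulate $n^{12}$ outbreaks with their size estimates, and let $\widehat\Sigma$ be the average of $XX^\top$ over those in $\mathcal G$. Put $L=\lceil\log_2(n/\epsilon)\rceil$. By the Chernoff and Hoeffding bounds, with probability $1-O(n^{-3})$ at least $n^8/2$ simulations are kept and every entry is accurate to $n^{-3}/2$. Then
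$$\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le2^{-L},\qquad\mathrm{tr}\,\widehat\Sigma\le2k.\tag{9}$$
From now on, fix such a $\widehat\Sigma$.

For $1\le i\le L$, let $U_i=\{v:2^{-i}<\widehat\Sigma_{vv}\le2^{1-i}\}$ and $\pi_i=2^{2-i}$. Let $U_0$ contain the remaining nodes, and let $\widehat\Sigma_i$ be the principal submatrix on $U_i$. Define $P_\tau$ to be the block-diagonal orthogonal projection that vanishes on $U_0$ and, on $U_i$, keeps the eigenvectors of $\widehat\Sigma_i$ with eigenvalue above $\tau\pi_i/2$.

**Lemma 4.** *Let $\tau\ge1$.*

*(i) If $Y$ and $h$ satisfy (2), and $q=\mathbf E_{\mathcal G}[X\mid Y]$, then*
$$\mathbf E_{\mathcal G}\|(\mathrm{Id}-P_\tau)q\|^2=O(\epsilon k+\epsilon^{-9}\tau h\log^2n).$$

*(ii) If $\widetilde X=\mathbf 1_{S\cap M}/\rho$ for a panel of the second family, then*
$$\mathbf E_{\mathcal G}\|P_\tau(\widetilde X-X)\|^2\le4k/(\rho\tau).$$

*Proof.* (i) Fix $i\ge1$. Let $\Pi$ be the block of $\mathrm{Id}-P_\tau$ on $U_i$, and let $w=\Pi\,q|_{U_i}$. Since $\mathbf E_{\mathcal G}qq^\top\preceq\Sigma$, (9) gives
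$$\mathbf E_{\mathcal G}ww^\top\preceq\Pi\widehat\Sigma_i\Pi+(\pi_i/4)\,\mathrm{Id}.$$
The first term is at most $(\tau\pi_i/2)\,\mathrm{Id}$. It is also at most $\widehat\Sigma_i$, whose diagonal is at most $\pi_i/2$. So Theorem 3 applies with $\pi=\pi_i$, and it bounds
$$\mathbf E_{\mathcal G}\|w\|^2=\mathbf E_{\mathcal G}\langle w,q|_{U_i}\rangle=\mathbf E_{\mathcal G}\,w(S\cap U_i).$$
Sum over $i$, using $\sum_i\pi_i|U_i|\le8k$ and $L=O(\log n)$. The nodes of $U_0$ contribute at most $\sum_{v\in U_0}\Sigma_{vv}\le2\epsilon$.

(ii) Given $X$ and $\mathcal G$, the coordinates of $\widetilde X-X$ are independent and centered, with variances at most $X_v/\rho$. The expectation is therefore at most
$$\rho^{-1}\sum_v(P_\tau)_{vv}\Sigma_{vv}\le\rho^{-1}\sum_i\pi_ir_i,$$
where $r_i\le2\,\mathrm{tr}\widehat\Sigma_i/(\tau\pi_i)$ is the rank of $P_\tau$ on $U_i$. Now use (9). ∎

The algorithm has an integer parameter $R\ge1$, the number of spectral scales. Set
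$$\Lambda=\epsilon^{-10}\log^2n,\quad h_1=m+4\log n,\quad h_{\ell+1}=11\epsilon^{-1}\Lambda h_\ell\log n,\quad K=\lceil8\Lambda h_R/\epsilon\rceil .$$

> **Algorithm 1: SpectralCascade**
>
> **Input:** $n,m,\epsilon,R$ and a simulator for $S$.
> **Output:** probabilities $\widehat x$ and a set $\widehat S$.
>
> 1. If $K\ge n$, test everyone and return the result. Otherwise test both families of panels.
> 2. If the first panel of density $1$ does not overflow, return its read-out and the indicator vector of that set.
> 3. Compute $k$ and $\widehat\Sigma$. Put $\tau_\ell=k/(\Lambda h_\ell)$ for $\ell\le R$.
> 4. If $R=1$, take $\ell=1$. Otherwise choose $\ell<R$ minimizing $\mathrm{tr}\big((P_{\tau_{\ell+1}}-P_{\tau_\ell})\widehat\Sigma\big)$.
> 5. Form $\widetilde X$ from the panel of the second family with $1\le\epsilon\tau_\ell\rho<2$. Set $x^\circ=P_{\tau_\ell}\widetilde X$.
> 6. Return $\widehat x$, which is $x^\circ$ clipped to $[0,1]$, and a set $\widehat S$ maximizing $f(x^\circ,A)$, where $f(x,A)=2x(A)/(k+|A|)$.
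>
> If any step is undefined, return the empty estimate.

**Theorem 4.** *For all $n,m,\epsilon$, SpectralCascade with suitable parameters has the following guarantees on every undirected IC instance with $n$ nodes. Its pools are non-adaptive, and their distribution depends only on $n,m,\epsilon$.*

*(a) With $O(\epsilon^{-11}(m+\log n)\log^4n)$ pools,*
$$\mathbf E\,\mathrm{Err}(S,\widehat x)\le\mathrm{OPT}^{\mathrm{Err}}_m+\epsilon .$$

*(b) With $m(\log n/\epsilon)^{O(1/\epsilon^2)}$ pools,*
$$\mathbf E\,F_1(S,\widehat S)\ge\mathrm{OPT}^F_m-\epsilon .$$

*The expectations are over the outbreak, the pools and the simulations.*

*Proof.* Fix an $m$-test strategy $Y$, and draw our panels and simulations independently of it and of the outbreak. When $|S|\le K$, the ideal run is exact.

On $\mathcal G_k$ we have $\tau_\ell\ge\tau_R\ge4/\epsilon$ and $1/(\epsilon\tau_\ell)\ge1/n$. So the panel in line 5 exists, and
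$$\rho|S|\le4\Lambda h_\ell/\epsilon\le K/2.\tag{10}$$
The exceptional events above have total probability $O(n^{-3})$. Since $\mathrm{Err}\le n$, they cost $O(\epsilon)$ in either score. It remains to compare the scores in the ideal run given $\mathcal G=\mathcal G_k$, for common $k$. Write $P=P_{\tau_\ell}$.

(a) Take $R=1$. The strategy satisfies (2) with $h=h_1$. Let $q=\mathbf E_{\mathcal G}[X\mid Y]$ and $\Delta=\mathbf E_{\mathcal G}\|(\mathrm{Id}-P)X\|^2\le2k$. By Lemma 4(i), every decoder $x(Y)$ has
$$\mathbf E_{\mathcal G}\|X-x(Y)\|^2\ge\mathbf E_{\mathcal G}\|(\mathrm{Id}-P)(X-q)\|^2=\Delta-\mathbf E_{\mathcal G}\|(\mathrm{Id}-P)q\|^2\ge\Delta-O(\epsilon k).\tag{11}$$
Clipping only reduces error, so Lemma 4(ii) gives
$$\mathbf E_{\mathcal G}\|X-\widehat x\|^2\le\Delta+\mathbf E_{\mathcal G}\|P(\widetilde X-X)\|^2\le\Delta+4\epsilon k .$$
Since $|S|=(1\pm2\epsilon)k$, our normalized error exceeds the strategy's by $O(\epsilon)$. Rescaling $\epsilon$ proves (a).

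(b) Take $R=\lceil1/\epsilon\rceil+1$. We show that $x^\circ$ is close to the exact posterior mean given both our sample and the strategy's data.

Let $Y'=(Y,S\cap M)$ and $q=\mathbf E_{\mathcal G}[X\mid Y']$. A set can be encoded by listing its elements and then a stop symbol. So by (10), $S\cap M$ has entropy at most $(4\Lambda h_\ell/\epsilon+1)\log(n+1)$ given $\mathcal G$. Hence $Y'$ satisfies (2) with $h=h_{\ell+1}$.

The projections $P_{\tau_1},\dots,P_{\tau_R}$ are nested. With $P'=P_{\tau_{\ell+1}}$, we have the orthogonal decomposition
$$q-x^\circ=P(q-\widetilde X)+(P'-P)q+(\mathrm{Id}-P')q .$$
We bound the mean square of each term.

- The first term equals $\mathbf E_{\mathcal G}[P(X-\widetilde X)\mid Y']$, so Lemma 4(ii) bounds it by $4\epsilon k$.
- The second is at most $\mathrm{tr}((P'-P)\Sigma)$. By line 4 and (9), this is at most $2k/(R-1)+n2^{-L}\le3\epsilon k$.
- The third is $O(\epsilon k)$ by Lemma 4(i).

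Thus $\mathbf E_{\mathcal G}\|q-x^\circ\|^2=O(\epsilon k)$.

For every set $A$, on $\mathcal G$ we have $|F_1(S,A)-f(X,A)|\le2\epsilon$. By the Cauchy–Schwarz inequality,
$$|f(q,A)-f(x^\circ,A)|\le\frac{2\sqrt{|A|}}{k+|A|}\,\|q-x^\circ\|\le\frac{\|q-x^\circ\|}{\sqrt k}.$$
Both $\widehat S$ and the strategy's output $A(Y)$ are functions of $Y'$, and $f$ is linear in its first argument. Since $\widehat S$ maximizes $f(x^\circ,\cdot)$,
$$\mathbf E_{\mathcal G}f(X,\widehat S)=\mathbf E_{\mathcal G}f(q,\widehat S)\ge\mathbf E_{\mathcal G}f(q,A(Y))-O(\sqrt\epsilon)=\mathbf E_{\mathcal G}f(X,A(Y))-O(\sqrt\epsilon).$$
The number of pools is $O(K\log^2n)=m(\log n/\epsilon)^{O(1/\epsilon)}$. Replacing $\epsilon$ by a small constant multiple of $\epsilon^2$ proves (b). ∎

Inequality (11) is also a certificate. The simulations determine $\Delta$ to within $\epsilon$, and given $\mathcal G_k$ no $m$-test strategy has squared error below $\Delta-O(\epsilon k)$.

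**Time complexity.** The decoder uses polynomially many simulations and $O(\log n)$ eigendecompositions. In line 6, the best set of each size consists of the largest coordinates of $x^\circ$, so sorting suffices. The running time is polynomial in $n$, with an exponent independent of $m$ and $\epsilon$.

**Noisy tests.** Suppose each outcome is wrong independently with probability at most $1/2-\zeta$. Repeat each pool $O(\zeta^{-2}\log n)$ times and take majorities. All outcomes are then correct with probability $1-n^{-3}$. Theorem 4 holds with this extra factor, still against a noiseless benchmark.

## 6 Limitations of the spectral approach

Symmetric transmission is essential to the structure we use.

**Observation 5.** *There are directed IC instances with $n=\Theta(m^2)$ on which $m$ tests identify $S$, but the expected squared distance from $X$ to any fixed subspace of dimension $r$ is at least $\big(\binom m2-r\big)/16$.*

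Seed each of $m$ sources independently with probability $1/2$. For each pair $\{a,b\}$ of sources, add a node with probability-one arcs from $a$ and $b$. Testing the sources determines $S$. In the Fourier expansion over the source bits, the coordinate $X_a\vee X_b$ has coefficient $-1/4$ on the character of $\{a,b\}$, which appears in no other coordinate. So $\mathbf E\langle c,X\rangle^2\ge1/16$ for every unit vector $c$ supported on the pair nodes. At least $\binom m2-r$ orthonormal such vectors are orthogonal to the subspace, which proves the observation.

In particular, our results do not cover the one-hop model of [1]. We estimate the infected nodes rather than the transmission edges. We assume that the simulator is correct and that arbitrary pools can be formed. The polylogarithmic factors are large, and in Theorem 4(b) their exponent depends on $\epsilon$. We report no experiments.

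## 7 Conclusion

On every undirected network, adaptivity, network-specific pools and unlimited computation together save at most a polylogarithmic factor in tests, for any fixed tolerance in accuracy. Random pools and principal components suffice because the rest of a percolation cluster cannot be predicted from few bits. It remains open whether the F1 guarantee holds with an exponent independent of $\epsilon$, and what can be achieved when pools must follow a physical structure such as a sewer network.

# Technical Supplement

## A Additional details for Section 4

**Proof of Theorem 1.** By averaging, it suffices to treat deterministic pools and decoders.

(a) Let $n=2^L$, and take the path $v_1,\dots,v_n$ seeded at $v_1$. For $0\le i<L$, give the edge after $v_{2^i}$ probability $(L-i)/(L-i+1)$. Give all other edges probability $1$. Then $S$ is uniform among the prefixes $S_i$ of length $2^i$, for $0\le i\le L$. Binary search identifies it with $\lceil\log_2(L+1)\rceil$ tests.

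The outcomes of $t$ fixed pools are monotone in $i$, so they take at most $t+1$ values. Any nonempty set $A$ satisfies
$$\sum_iF_1(S_i,A)\le2\sum_i\frac{\min(2^i,|A|)}{\max(2^i,|A|)}\le8 .$$
The expected score is therefore at most $8(t+1)/(L+1)$.

(b) Take an edgeless graph with a uniformly random seed. Binary search identifies the seed with $\lceil\log_2n\rceil$ tests. With $t$ disjoint pools there are at most $t+1$ outcomes, and $\sum_vF_1(\{v\},A)\le2$ for every $A$. The expected score is at most $2(t+1)/n$. ∎

## B Additional details for Section 5.3

**Proof of Lemma 3.** A read-out always contains $S\cap M$. Suppose $|S\cap M|\le K$. A given pool clears a given healthy node of $M$ with probability at least
$$\frac1{K+1}\Big(1-\frac1{K+1}\Big)^K\ge\frac1{e(K+1)}.$$
That node therefore survives all pools of the panel with probability at most $n^{-6}$. A union bound over nodes and panels gives (i).

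By the Chernoff bound, each panel satisfies
$$\big||S\cap M|-\rho|S|\big|\le\epsilon\max(\rho|S|,K/4)$$
except with probability $2e^{-\epsilon^2K/12}\le2n^{-8}$. Assume this for all panels. Together with (i), it gives (ii). In particular, the sparsest panel does not overflow, so $k$ is defined.

If $k$ comes from density $1$, it equals $|S|$. If it comes from density $\rho<1$, the panel of density $2\rho$ overflowed, so $\rho|S|>K/4$ by (ii). Then $|k-|S||\le\epsilon|S|$, which implies (iii). ∎
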